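# A Small Expertise Advantage Can Force Stable Community Structures to Have a Single Hub

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Carrington and Marbach studied a game in which producers and consumers of content form communities on a circle. For producers who are equally able on all topics, they showed that certain equilibria with identical communities and excluded consumers are neutral-stable, and they asked whether their results extend to other ability functions. We give an example that limits any such extension. We keep their interest function and add to each producer's ability a narrow peak of relative height $\epsilon$. For small $\epsilon$ and a long circle, their equilibria with exclusion become linearly unstable. Moreover, unless the length of the circle lies in a discrete set, every stable structure has a hub that serves an arc of bounded length and holds a $1-O(\sqrt\epsilon)$ share of the producers and of the utility. Here a structure has finitely many communities of arbitrary shape, and it is stable if it is a positive local maximum of the game's potential. Every consumer outside the hub receives $O(\sqrt\epsilon)$ times the average utility. We determine the best constant in the hub's share, and show that the utility outside the hub need not be zero.

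## 1 Introduction

A society can deprive people in two ways. It can leave them outside all of its communities, or it can admit them to communities in which almost nothing is produced. Li, Carrington and Marbach [1] gave a game-theoretic account of the first. Within a family of equilibria with identical communities, they showed that almost all those that include everyone are unstable, while those that leave gaps are neutral-stable.

Their analysis leaves two questions: a) how much deprivation can stability force, and b) how much depends on the assumption that producers are equally able on all topics? The amount forced in [1] is small, since the gaps can have bounded total length however large the society is. The second question is raised in [1], where numerical experiments are reported to suggest that the results extend to more general functions.

We address both questions with one example, in which each producer is slightly better on topics very close to its own. The population is still uniform, and the ability function is uniformly as close to a constant as we like.

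Our main result is that this change breaks the symmetry between communities. Suppose that the advantage is small and that the length of the circle is large and avoids a discrete set. Then in every stable structure, almost all producers work for one community with an audience of bounded size. The deprived group thus grows from a bounded set of consumers to all but a bounded set. Its members receive a small fraction of the average utility, though not necessarily zero. Stability here means local maximality of a positive potential, and the result covers all structures with finitely many communities.

Section 2 discusses earlier work and Section 3 recalls the model. Section 4 defines stability and our ability functions. Section 5 states the results, which are proved in the appendices.

## 2 Related Work

The model is due to Marbach [3], who constructed equilibria that include every agent and noted that total consumer utility equals total producer utility. A version with finitely many agents appears in [4]. Carrington and Marbach [2] found equilibria with excluded consumers.

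The closest work to ours is [1]. It treats a truncated linear interest function, a constant ability function, identical interval communities, and perturbations of the boundary between two of them. Its instability proof rests on a feedback between the producer and consumer boundaries. Our Lemmas B.1 and B.2 adapt this feedback to communities of arbitrary shape. We know of no earlier result for this model that describes all stable structures or shows that they must be asymmetric.

Selecting equilibria by local maximization of a potential is standard; see Monderer and Shapley [5] and Sandholm [6]. It is also well known that network effects can tip a two-sided market towards one platform [7], and that sufficient differentiation sustains market sharing [8]. Our example works in the opposite direction. Many equal communities coexist stably when producers are undifferentiated, and a little differentiation makes them tip.

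## 3 Background

### 3.1 Communities and Utilities

Topics are points of a circle $\mathcal R$ of length $2L$ with arc distance $d$. Consumers and producers each have density one on $\mathcal R$. An item on topic $x$ made by producer $z$ gives consumer $y$ the utility
$$u(z,x,y)=g(x-z)f(x-y)-c .$$
Here $c>0$ is the cost of reading. The interest function $f$ and the ability function $g$ are non-increasing with values in $[0,1]$. We write $f(x-y)$ for $f(d(x,y))$, and likewise for other functions of distance. The budgets $E_p,E_q$ of [1] only rescale utilities, so we set them to one.

A *structure* consists of finitely many communities $k=1,\dots,n$. Community $k$ has

- an *audience* $\alpha_k:\mathcal R\to[0,1]$ of mass $D_k>0$, and
- a production measure $\beta_k$ on pairs $(z,x)$, of mass $S_k>0$, whose $z$-marginal has density $\rho_k$.

We require $\alpha_0=1-\sum_{k\ge1}\alpha_k\ge0$ and $\rho_0=1-\sum_{k\ge1}\rho_k\ge0$. Option $0$ means staying out, and producers who take it are *idle*. With $P_k(x)=\int f(x-y)\alpha_k(y)\,dy$, the utilities of consumers and producers in community $k$ are
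$$U_k(y)=\int u(z,x,y)\,d\beta_k(z,x),\qquad V_k(z,x)=g(x-z)P_k(x)-cD_k .$$
We put $U_0=V_0=0$.

### 3.2 Nash Equilibrium

Let $U(y)=\max_{k\ge0}U_k(y)$ and $V(z)=\max_{k\ge0}\max_xV_k(z,x)$. A structure is a *Nash equilibrium* if almost every agent uses only options that attain these maxima. The *welfare* of a structure is
$$\Phi(\alpha,\beta)=\sum_k\int U_k\,\alpha_k\,dy=\sum_k\int V_k\,d\beta_k .$$
It is bilinear in $(\alpha,\beta)$ and is a potential for the game. At a Nash equilibrium, $\Phi=\int U=\int V$.

### 3.3 The Structures $\mathcal C(L_C,l_d)$

Let $L_C=L/N$ with $N\ge2$, and let $0<l_d\le L_C$. The structure $\mathcal C(L_C,l_d)$ has $N$ communities with evenly spaced midpoints. Each consists of the consumers within $l_d$ of its midpoint and the producers within $L_C$ of it. Producers choose their best topic.

The *boundary dynamics* of [1] move the facing boundaries of two adjacent communities. A community's boundary advances at a speed equal to the utility of its border agent, minus the better of zero and that agent's utility in the other community. Topics are re-optimized throughout.

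The analysis in [1] takes $g\equiv g_0$ and the *tent function* $f(t)=\max\{0,f_0-at\}$, with $f_0g_0>c$. Let $r$ solve $g_0f(r)=c$. It is shown there that $\mathcal C(L_C,L_C)$ is unstable for $L_C<r$. For $L_C>r$, the equilibrium $\mathcal C(L_C,r)$ is neutral-stable: the audiences return after a small perturbation, and producers end up indifferent. Taking $N=\lfloor L/r\rfloor$ leaves a mass of less than $2r$ excluded.

## 4 Stable Structures and Expertise Bumps

**Definition 4.1.** A structure is *stable* if its welfare is positive and is a local maximum of $\Phi$. Locality refers to structures with the same number of communities and to the distance $\sum_k(\|\alpha_k-\alpha_k'\|_1+\|\beta_k-\beta_k'\|_{TV})$.

By bilinearity, a stable structure is a Nash equilibrium.

Local maximality is necessary if the audiences of a Nash equilibrium $(\alpha,\beta)$ are to return after every small perturbation, under any adjustment process that does not decrease welfare. Indeed, if $\alpha(t)\to\alpha$ in $L^1$ along such a process, then
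$$\Phi(\alpha(0),\beta(0))\le\limsup_{t\to\infty}\Phi(\alpha,\beta(t))\le\Phi(\alpha,\beta).$$
For constant $g$, the neutral-stable equilibria $\mathcal C(L_C,r)$ are stable in our sense, since every producer has the largest possible utility.

We allow more general interest functions than the tent.

**Assumption 1.** The function $f$ is Lipschitz, vanishes on some $[\ell,\infty)$, and has a derivative of bounded variation. We have $0<g_0<1$, and there is $r>0$ with $g_0f(r)=c$. Near $r$ the function $f$ is $C^2$, and $f'(r)<0$.

The condition $g_0<1$ is only a normalization, since $g$ and $c$ can be scaled together.

**Definition 4.2.** An *$\epsilon$-bump* is a continuous non-increasing function $g$ with $g_0<g(0)\le(1+\epsilon)g_0$ and $g(t)=g_0$ for $t\ge\epsilon$.

Our main example is the $\epsilon$-bump
$$g_\epsilon(t)=\max\{g_0,\;g_1-bt\},\qquad g_1=(1+\epsilon)g_0,$$
where $b>\max\{1,\operatorname{Lip}(f)/c\}$ is fixed. We use the notation
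$$h=g_0f-c,\qquad w^*=2\int_0^rh,\qquad I=\int_0^rf,$$
$$\kappa=\frac1r\sqrt{\frac{2I}{|f'(r)|}},\qquad \chi=3f(r)|f'(r)|+f''(r)I .$$
Thus $w^*$ is the most that a producer working at ability $g_0$ can earn.

Assumption 1 is in force from now on. The words "$\epsilon$ small and $L$ large" mean $\epsilon\le\epsilon_0$ and $L\ge L_0$. These thresholds, the constants $C$, and the constants in $O(\cdot)$ depend only on $f,g_0,c,b$. A term $o(1)$ tends to zero as $\epsilon\to0$ and $L\to\infty$, uniformly over bumps and structures. No relation between $\epsilon$ and $L$ is assumed unless it is stated.

## 5 Results

We first show that the stability of exclusion in [1] is lost, already under the boundary dynamics used there. Let $r_1=r+O(\epsilon)$ solve $g_1f(r_1)=c$.

**Proposition 5.1.** *Let $f$ be the tent function and $g=g_\epsilon$, with $\epsilon$ small and $L$ large. For every $L_C=L/N\ge r_1$, $N\ge 2$, there is a Nash equilibrium $\mathcal C(L_C,l_d)$ with $l_d<L_C$. At every Nash equilibrium $\mathcal C(L_C,l_d)$ with $l_d<L_C$, the linearized boundary dynamics have a positive eigenvalue.*

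The proof is in Appendix D. Our main result describes the structures that are stable.

**Proposition 5.2.** *Let $\epsilon$ be small and $L$ large. There is a number $r_\epsilon>0$, independent of $L$, with the following property. Suppose that one of these conditions holds:*

- *(i) $g=g_\epsilon$, $\chi>0$, and $L\ne ir+jr_\epsilon$ for all integers $i,j\ge0$;*
- *(ii) $g=g_\epsilon$ and $\chi<0$;*
- *(iii) $g$ is any $\epsilon$-bump, $f$ is convex near $r$, and $\operatorname{dist}(L,r\mathbb N)>CL\sqrt\epsilon$.*

*Then every stable structure has a community such that*

- *a) its audience is an arc of length $2r+o(1)$;*
- *b) it has at least a fraction $1-(\kappa+o(1))\sqrt\epsilon$ of all producers and of all consumer utility;*
- *c) every consumer outside its audience has utility at most $C\sqrt\epsilon$, whereas the average over all consumers is $w^*+o(1)$.*

The proof is in Appendix E. The tent function has $\chi>0$, so (i) covers all large $L$ outside a discrete set. For the tent and any fixed large $L\notin r\mathbb N$, condition (iii) covers every sufficiently small bump, including smooth ones. The function $f(t)=f_0\max\{0,1-t^2/\ell^2\}$ has $\chi<0$ when $c<f_0g_0/4$, and then no large $L$ is excepted.

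The mechanism is as follows. With constant ability, a consumer at the edge of a gap gets zero from every item, so a migration of producers does not move the edge. With a bump, the few producers near the center of a community make better items than the rest. This shifts the edge to a point where ordinary items have nonzero value. An inflow of ordinary producers now moves the edge in the direction that they prefer, which attracts more of them.

Our last result shows that stable structures exist, and gives three ways in which Proposition 5.2 cannot be improved.

**Proposition 5.3.** *Let $\epsilon$ be small and $L$ large. For every $\epsilon$-bump, a structure of maximum welfare exists and is stable. For $g=g_\epsilon$ the following also hold.*

- *a) In a structure of maximum welfare, no community has more than a fraction $1-(\kappa-o(1))\sqrt\epsilon$ of the producers or of the consumer utility.*
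- *b) If $L$ is large enough in terms of $\epsilon$, then every consumer has positive utility in a structure of maximum welfare.*
- *c) If $f$ is the tent function and $L\in r\mathbb N$, then the structure $\mathcal C(r,r)$ of identical communities is stable.*

The proof is in Appendix F. Thus $\kappa$ is the best constant, the bound $C\sqrt\epsilon$ cannot be replaced by zero, and for the tent some lengths must be excepted.

## 6 Conclusions

The stability of equal communities separated by gaps does not survive arbitrarily small changes of the ability function. The broader thesis of [1], that deprivation can be a structural consequence of stability, takes a much stronger form in our example. A bounded group of consumers receives almost everything, even in structures where everybody belongs to a community. Membership alone can therefore be a poor measure of inclusion.

Our proofs use that ability is exactly constant away from the bump, and they do not address how fast a hub forms. They also leave open whether some pair $f,g$ forces a fixed fraction of consumers on a long circle to have utility exactly zero.

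## A Properties of Nash Equilibria

In all appendices $g$ is an $\epsilon$-bump, $\epsilon$ is small and $L$ is large.

For $k\ge0$, let $A_k$ and $B_k$ be the closed supports of $\alpha_k\,dy$ and $\rho_k\,dz$. The *borders* of community $k$ are
$$Y_k=A_k\cap\bigcup_{i\ne k}A_i,\qquad Z_k=B_k\cap\bigcup_{i\ne k}B_i,$$
where $i=0$ is allowed. Since arcs are connected, on an arc that avoids $Y_k$ either $\alpha_k=0$ almost everywhere or $\alpha_k=1$ almost everywhere. The same holds for $Z_k$ and $\rho_k$. At a Nash equilibrium, continuity gives $U_k=U$ on $A_k$ and $V_k(z,x)=V(z)$ on the support of $\beta_k$.

We use the following terms.

- A *topic of $k$* is a point $x$ such that some $(z,x)$ is in the support of $\beta_k$.
- A point $x$ is a *near-maximizer* of $P_k$ if $(1+\epsilon)P_k(x)\ge\max P_k$.
- A producer $z$ working on $x$ is an *expert* if $g(x-z)>g_0$, and a *generalist* otherwise. An expert is within $\epsilon$ of its topic.
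- We write $\mu_k$ for the mass of generalists in $k$, and call $k$ a *hub* if $\mu_k>0$.

A generalist of $k$ with topic $x$ earns $H_k(x)=g_0P_k(x)-cD_k$. Put
$$v=\max\{0,\max_{k,x}H_k(x)\}\le w^* .$$

**Lemma A.1.** *At a Nash equilibrium the following hold for each community $k$.*

- *a) Every maximizer of $V_k(z,\cdot)$ is a near-maximizer of $P_k$. We have $v\le V\le v+C\epsilon$, and $H_k(x)\ge v-C\epsilon$ for every topic $x$ of $k$.*
- *b) We have $D_k\le C$. Every topic of $k$ is within $\ell$ of $A_k$, and every point of $A_k$ is within $\ell$ of a topic. The set $A_k$ is covered by $C$ arcs of length $C$.*
- *c) The experts of $k$ have mass at most $C$.*

*Proof.* Part a) follows from $g_0\le g\le(1+\epsilon)g_0$ and $P_k\le2\ell$.

A topic $x$ gives its producer non-negative utility, so $cD_k\le P_k(x)\le2\ell$. Hence $D_k\le C$, and the arc $(x-\ell,x+\ell)$ contains at least a fraction $c$ of the audience. At most $1/c$ topics can therefore be pairwise $2\ell$ apart, so the topics are covered by $1/c$ arcs of length $4\ell$. This gives c). A consumer farther than $\ell$ from all topics has $U_k=-cS_k<0$, which completes b). ∎

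For $g_\epsilon$, experts work on their own topic.

**Lemma A.2.** *Let $g=g_\epsilon$. In any structure, if $V_k(z,x)\ge0$, $g(x-z)>g_0$ and $x\ne z$, then $V_k(z,z)>V_k(z,x)$. Consequently every structure satisfies*
$$\Phi\le2Lw^*+\sum_k\int\big(V_k(z,z)-w^*\big)_+\,dz. \tag{1}$$

*Proof.* Let $t=d(x,z)$. Since $P_k(x)\ge cD_k$, $|P_k'|\le\operatorname{Lip}(f)D_k$ and $g_1\le1$, we have
$$g_1P_k(z)-(g_1-bt)P_k(x)\ge tD_k\big(bc-\operatorname{Lip}(f)\big)>0.$$
Generalists earn at most $w^*$, so (1) follows. ∎

## B Necessary Conditions for Stability

The first condition comes from moving generalists, which costs nothing.

**Lemma B.1.** *Let $k$ be a hub of a stable structure. Let $x$ maximize $P_k$, and let $y\in A_k\cap A_i$ with $i\ne k$.*

- *a) If there is a hub other than $k$ and $i$, or a positive mass of idle producers, then $h(x-y)=0$.*
- *b) In all cases, $|h(x-y)|\le C/\mu_k$.*

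*Proof.* Generalists and idle producers earn at most $v$, and hence exactly $v$. In particular $H_k(x)=v$. For any such producer $z$,
$$v=V(z)\ge V_k(z,x)=v+\big(g(x-z)-g_0\big)P_k(x),$$
so $g(x-z)=g_0$ and $V_k(z,x)=v$.

For a hub $j$, let $\bar h_j(y)$ be the average of $h(x'-y)$ over the topics $x'$ used by its generalists. Take a small mass $\tau$ proportionally from these generalists, and let it produce $x$ in community $k$. This adds $\tau h(x-\cdot)$ to $U_k$ and subtracts $\tau\bar h_j$ from $U_j$. Taking the mass from idle producers has only the first effect.

The move leaves welfare unchanged. The new structure is therefore again a local maximum, and so it is a Nash equilibrium with the same audiences. Thus $U_k(y)=U_i(y)$ holds both before and after the move. This proves a).

Taking $j=k$ gives $\bar h_k(y)=h(x-y)$. If $i$ is a hub, taking $j=i$ gives $\bar h_i(y)=-h(x-y)$. By Lemma A.1c), the equation $U_k(y)=U_i(y)$ now reads $(\mu_k+\mu_i)h(x-y)=O(1)$, where $\mu_0=0$. This proves b). ∎

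The second condition comes from moving producers across a border, which is cheap.

**Lemma B.2.** *Let $k$ be a community of a stable structure that is not a hub. Let $z\in Z_k$, and let $y\in Y_k$ lie outside $A_j$ for every hub $j$. Then $|h(z-y)|\le C\epsilon^{1/4}$.*

*Proof.* Choose open arcs $J\ni y$ and $J'\ni z$ of length at most $\epsilon$, such that $J$ meets no audience of a hub.

*Choice of agents.* For every small $\tau'$, the arc $J$ contains a mass $\tau'$ of members of $k$ and a mass $\tau'$ of non-members, all within $2\tau'$ of both $A_k\cap J$ and $\bigcup_{i\ne k}A_i\cap J$. If $0<\alpha_k<1$ on a subset of $J$ of positive measure, take them from that subset. Otherwise $\alpha_k$ is an indicator function on $J$, with Lebesgue density points of both values. Slide an arc of length $2\tau'$ from one such point to the other until it is half full. The same argument selects masses $\tau$ of producers in $J'$.

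*Moving consumers.* If $h(z-y)>0$, move the selected non-members into $k$. Otherwise move each selected member to an option $i\ne k$ for which $A_i\cap J$ is within $2\tau'$. None of the options involved is a hub, so their utilities are $C$-Lipschitz by Lemma A.1c). Each new option is optimal at a point within $2\tau'$ of the mover. The total loss is therefore at most $C\tau'^2$.

*Moving producers.* The function $V$ is the maximum of zero and the functions
$$\phi(z')=g(t)P_i(z'+t)-cD_i,$$
indexed by a community $i$ and an offset $t$. These satisfy $|\phi''|\le C$, because $f'$ has bounded variation and $0\le\alpha_i\le1$. They also satisfy $\phi\le v+C\epsilon$. At a point where $\phi=V\ge v$, Taylor's formula therefore gives $|\phi'|\le C\sqrt\epsilon$.

Suppose that $\psi$ attains the maximum at $z'$, that $\phi$ attains it at $z''$, and that $d(z',z'')\le2\tau\le\sqrt\epsilon$. Then
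$$\psi(z')\le\psi(z'')+C\sqrt\epsilon\,\tau\le\phi(z'')+C\sqrt\epsilon\,\tau\le\phi(z')+2C\sqrt\epsilon\,\tau .$$
Move each selected non-member $z'$ into $k$, using the offset of a point $z''\in B_k$ within $2\tau$, chosen measurably. This offset is at most $\epsilon$, since $k$ is not a hub. The total loss is at most $C\sqrt\epsilon\,\tau^2$.

*Interaction.* By bilinearity, the remaining change in welfare is $\sum_i\iint u\,\Delta\alpha_i\,dy\,d\Delta\beta_i$. Hubs do not contribute, because their audiences are unchanged. In every other term, $u=h(z-y)+O(\epsilon)$. We may assume that this error is at most $|h(z-y)|/2$, since otherwise the lemma holds. By our choice of direction every term is then non-negative, and the term $i=k$ is at least $\tau\tau'|h(z-y)|/2$.

Stability now requires $\tau\tau'|h(z-y)|/2\le C\tau'^2+C\sqrt\epsilon\,\tau^2$. Take $\tau'=\epsilon^{1/4}\tau$ with $\tau$ small. ∎

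## C Properties of Stable Structures

We first show that a generalist can earn almost $w^*$.

**Lemma C.1.** *Every stable structure has $v=w^*-o(1)$.*

*Proof.* Suppose that $w^*-v$ stays bounded away from zero along a sequence with $\epsilon\to0$ and $L\to\infty$.

We begin with an observation. Let $T$ be a non-empty set of points, each within $\epsilon$ of a near-maximizer of $P_k$. Suppose that
$$h(t-y)=o(1)\qquad\text{for all }t\in T,\ y\in Y_k. \tag{2}$$
Fix $t\in T$. Then $Y_k$ lies in two arcs of length $o(1)$ around $t-r$ and $t+r$. On the long complementary arc, $\alpha_k=0$ because $D_k\le C$. On the complementary arc containing $t$ we also have $\alpha_k=0$, since otherwise $v\ge H_k(t)=w^*-o(1)$.

Moreover, $A_k$ meets both short arcs. If it met only one, then $P_k/D_k$ would be $f(0)+o(1)$ there and $f(r)+o(1)$ near $t$, so there would be no near-maximizer near $t$. Hence $Y_k$ meets both short arcs, and (2) shows that $T$ has diameter $o(1)$. We summarize these conclusions by saying that $k$ is *hollow around $t$*.

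*Case 1: there are at least three hubs, or there is a hub and a positive mass of idle producers.* Let $k$ be a hub and let $x$ maximize $P_k$. By Lemma B.1a), $Y_k\subseteq\{x-r,x+r\}$. Since $0<D_k\le C$, the audience is exactly $[x-r,x+r]$. Thus $v=w^*$, a contradiction.

*Case 2: some hub has $\mu_k\ge L/2$.* By Lemma B.1b), condition (2) holds for the set $T$ of maximizers of $P_k$. So $k$ is hollow around some $t\in T$, and $v=H_k(t)=o(1)$. Hence $\Phi=\int V=o(L)$. But the generalists of $k$ use topics in $T$, so $U_k=\mu_k(h(t-\cdot)+o(1))$. This gives $\Phi\ge\int_{t-r}^{t+r}U_k\ge Lw^*/3$, a contradiction.

*Case 3: neither case applies.* Let $K$ be a large constant. Call a community *remote* if it has a topic farther than $K$ from the audience of every hub.

Let $k$ be remote, with such a topic $x$. By Lemma A.1b), $k$ is not a hub, and $Y_k$ has a point $y_0$ within $C$ of $x$. Lemma B.2 at $y_0$ puts $Z_k$ within $2r$ of $y_0$. Since $0<S_k\le C$, the set $Z_k$ is non-empty and $B_k$ also lies within $2r$ of $y_0$. All topics of $k$, and hence all of $A_k$, are then within $C$ of $x$.

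Lemma B.2 thus applies on all of $Y_k$, and (2) holds with $T=Z_k$. So $k$ is hollow around a point $t_k$. The set $Z_k$ has diameter $o(1)$, hence so does $B_k$, and
$$U_k=S_k\big(h(t_k-\cdot)+o(1)\big). \tag{3}$$

Some community $k$ has a topic farther than $2K$ from the audience of every hub. This is clear if there is no hub. Otherwise there are at most two hubs and the experts have total mass at least $L$. By Lemma A.1b), only a mass $O(K)$ of them is within $2K+1$ of those audiences.

By (3), $U(t_k)\ge S_kh(0)/2>0$. So $t_k\in A_j$ for a community $j$, which has a topic within $\ell$ of $t_k$ and is therefore remote. As $j$ is hollow, $d(t_j,t_k)=r+o(1)$, and
$$S_kh(0)/2\le U_j(t_k)=o(S_j).$$
As $k$ is hollow, $A_k$ contains a point $y=t_j+o(1)$, and
$$S_jh(0)/2\le U_j(y)\le U_k(y)=o(S_k).$$
These two bounds contradict each other. ∎

This determines the shape of every community. Put $q_\epsilon=\kappa r\sqrt\epsilon$.

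**Lemma C.2.** *In a stable structure, each $\alpha_k$ is the indicator of an arc $[m_k-p_k,m_k+p_k]$ with $p_k=r+o(1)$. The midpoint $m_k$ is the only maximizer of $P_k$. All near-maximizers of $P_k$ and all experts of $k$ are within $(1+o(1))q_\epsilon$ of $m_k$.*

*Proof.* For a topic $x$ of $k$, Lemmas A.1a) and C.1 give
$$\int|h(x-y)|\,\big|\alpha_k(y)-\mathbf 1_{[x-r,x+r]}(y)\big|\,dy=w^*-H_k(x)=o(1).$$
So $\alpha_k$ is within $o(1)$ of this indicator in $L^1$. Hence all topics of $k$ are within $o(1)$ of one point $x_k$, and $d(x_j,x_k)\ge2r-o(1)$ for $j\ne k$. In particular $U_k=S_k(h(x_k-\cdot)+o(1))$.

Fix a small $\eta>0$. Within distance $r-\eta$ of $x_k$, the utility $U_k$ is positive and those of all other communities are negative. At distance $r+\eta$ or more, $U_k$ is negative.

On $J=[x_k+r-\eta,x_k+r+\eta]$, the function $U_k$ is strictly decreasing. Any other community whose utility is non-negative somewhere on $J$ has all its topics to the right of $J$, so its utility is non-decreasing on $J$. Thus $k$ is strictly best up to one point of $J$, and is not best beyond it. The left side is symmetric, so the audience is an arc. Since $\eta$ was arbitrary, $p_k=r+o(1)$.

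The function $P_k(m_k+t)$ is even and non-increasing in $|t|$. For $t=o(1)$, its second derivative is
$$f'(p_k+t)+f'(p_k-t)=2f'(r)+o(1). \tag{4}$$
Since $P_k(m_k)=2I+o(1)$, a near-maximizer $m_k+t$ satisfies $|f'(r)|t^2\le(2I+o(1))\epsilon$. Experts are within $\epsilon=o(q_\epsilon)$ of their topics. ∎

Next we show that all border consumers have the same utility.

**Lemma C.3.** *In a stable structure there is $\lambda\ge0$ such that $U_k(m_k\pm p_k)=\lambda$ for all $k$. If $\lambda>0$, then the audiences cover the circle, so that $L=\sum_kp_k$.*

*Proof.* The function $F(z)=\max_xV_k(z,x)$ is Lipschitz and symmetric about $m_k$. Suppose that $F$ is differentiable at $z$ and that $x$ attains the maximum. The function $z'\mapsto g(x-z)P_k(x+z'-z)-cD_k$ touches $F$ from below at $z$. Therefore
$$\frac{F'(z)}{F(z)+cD_k}=\frac{P_k'(x)}{P_k(x)} .$$
The point $x$ is a near-maximizer, and by (4) the right side is strictly decreasing on the near-maximizers. So the best topic is unique for almost every $z$, and it respects reflection about $m_k$.

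If $F(z)>v$, then the best choice of $z$ in $k$ makes it an expert, so $z=m_k+o(1)$. For the same reason no other community offers $z$ more than $v$. Thus the whole symmetric set $\{F>v\}$ works for $k$.

All other producers of $k$ lie in $\{F=v\}$. There $F'=0$ almost everywhere, so they use the topic $m_k$. Hence $U_k$ is symmetric about $m_k$, and it takes one value $\lambda_k\ge0$ at both endpoints.

If $\lambda_k>0$, the consumers just beyond an endpoint do not stay out. Another audience $A_j$ therefore begins there, and $\lambda_j=\lambda_k$ by indifference. Continuing around the circle proves the lemma. ∎

For $g=g_\epsilon$ we can compute $\lambda$. Put $G(t)=\int_0^t(g_1f(|s|)-c)\,ds$. This function is strictly concave on a fixed neighborhood of $r$.

**Lemma C.4.** *Let $g=g_\epsilon$. In a stable structure, the experts of $k$ form an arc $[m_k-q_k,m_k+q_k]$ with $q_k>0$, and*
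$$v=G(p_k+q_k)+G(p_k-q_k),\qquad \lambda=\mu_kh(p_k)+G(p_k+q_k)-G(p_k-q_k). \tag{5}$$

*Proof.* By Lemma A.2, experts use their own topic. At $m_k+t$ this earns $G(p_k+t)+G(p_k-t)$, which is even and strictly concave for small $t$. Up to a null set, the experts are the producers for whom it exceeds $v$. They have positive mass in a non-hub because $S_k>0$, and in a hub because $V_k(m_k,m_k)>H_k(m_k)=v$. Generalists use the topic $m_k$, so evaluating $U_k(m_k+p_k)$ gives the second formula. ∎

## D Proof of Proposition 5.1

Let $\mathcal C(L_C,p)$ be a Nash equilibrium with $p<L_C$. We first show that $p=r+o(1)$.

By Lemma A.1, $p\le C$, and the offsets of the topics from the midpoint are near-maximizers of
$$t\mapsto\frac1{2p}\int_{-p}^pf(t-y)\,dy .$$
This function is jointly continuous in $(p,t)$, and extends to $p=0$ as $f$. For the tent, its maximizers satisfy $|t|\le(p-\ell)_+$, and hence $f(p-t)=f(p)$. By compactness, all topics satisfy $f(p-t)=f(p)+o(1)$. The consumer at the edge of a gap has utility zero, so $h(p)=o(1)$, as claimed.

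Now consider a community with an arc audience of half-length $p$ close to $r$. For small $t$ we have $P_k(m_k+t)=2pf_0-ap^2-at^2$. By Lemma A.2, producers within distance
$$q(p)=\sqrt{\frac{\epsilon\,(2pf_0-ap^2)}{(1+\epsilon)a}}$$
of the midpoint use their own topic. The others use the midpoint and earn $w(p)=2\int_0^ph>0$. If the producers have total mass $S$ and include this central arc, a border consumer gets
$$\Lambda(p,S)=\big(S-2q(p)\big)h(p)+2q(p)\big(g_1f(p)-c\big).$$

For $L_C\ge r_1$ we have $\Lambda(r,2L_C)>0>\Lambda(r_1,2L_C)$, so there is a root $p\in(r,r_1)$. At this root $U_k$ is positive inside the audience and negative outside it, since it equals $2L_C(h+o(1))$ and is strictly monotone near the endpoints. A producer earns at least $w(p)$ in its own community and exactly $w(p)$ in any other. So $\mathcal C(L_C,p)$ is a Nash equilibrium.

Finally, take any Nash equilibrium $\mathcal C(L_C,p)$ with $p<L_C$. Then $\Lambda(p,2L_C)=0$, so $p\ne r$. Shift the facing ends of two adjacent audiences to the right by $\delta_1$ and $\delta_2$, and their common producer boundary by $\delta_s$. For small shifts, the border producers are generalists, and each border consumer has negative utility in the other community. The boundary dynamics are therefore
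$$\dot\delta_1=\Lambda\big(p+\tfrac{\delta_1}2,\,2L_C+\delta_s\big),\qquad \dot\delta_2=-\Lambda\big(p-\tfrac{\delta_2}2,\,2L_C-\delta_s\big),$$
$$\dot\delta_s=w\big(p+\tfrac{\delta_1}2\big)-w\big(p-\tfrac{\delta_2}2\big).$$
With $M=\frac12\partial_p\Lambda(p,2L_C)$, the Jacobian at zero is
$$\begin{pmatrix}M&0&h(p)\\0&M&h(p)\\h(p)&h(p)&0\end{pmatrix}.$$
It has the eigenvalue $\frac12\big(M+\sqrt{M^2+8h(p)^2}\big)$, which is positive because $h(p)\ne0$. ∎

## E Proof of Proposition 5.2

Consider a stable structure. No producer is idle, since $v>0$. By Lemma C.2 there are at most $(1+o(1))L/r$ communities, each with a mass of experts at most $(2+o(1))q_\epsilon$. The experts are thus at most a fraction $(\kappa+o(1))\sqrt\epsilon$ of all producers. In particular there is a hub.

Suppose that the hub is unique. Then it contains all generalists. Every producer earns $w^*+o(1)$, and in each community the consumers and producers have the same total utility. This gives b) and the average in c). Every other community has $U_j\le S_j\le C\sqrt\epsilon$, which completes c). Part a) is in Lemma C.2.

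It remains to rule out two hubs $k\ne j$. Their audiences share at most one endpoint, so Lemma B.1a) applies at an endpoint of $A_k$. It gives $p_k=r$, and hence $v=w^*$. Every hub then has half-length $r$, because its generalists earn $w^*$.

*Conditions (i) and (ii).* Let $q_0>0$ be the small solution of $G(r+q_0)+G(r-q_0)=w^*$. Since $2G(r)-w^*=2\epsilon g_0I$, we have $q_0=(1+o(1))q_\epsilon$. Applying (5) to a hub and using Taylor's formula,
$$\lambda=\int_{-q_0}^{q_0}\big(g_1f(r+t)-c\big)\,dt=2q_0\,\epsilon g_0\left(\frac{\chi}{3|f'(r)|}+o(1)\right).$$
This value does not depend on $L$. If $\chi<0$, it contradicts $\lambda\ge0$.

If $\chi>0$, then $\lambda>0$, so $L=\sum_ip_i$ by Lemma C.3. The term $\mu_ih(p_i)$ vanishes for every community $i$, and (5) gives
$$G(p_i-q_i)=\frac{w^*-\lambda}2<\frac{w^*+\lambda}2=G(p_i+q_i).$$
By strict concavity, $p_i-q_i$ lies on the increasing branch of $G$ and is uniquely determined. There are at most two choices for $p_i+q_i$. So $p_i$ takes at most two values, which do not depend on $L$, and one of them is $r$. Call the other $r_\epsilon$, or put $r_\epsilon=r$ if there is none. Then $L=\sum_ip_i$ contradicts (i).

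*Condition (iii).* Write the topics of the hub $k$ as $x=m_k+t$. Averaging over the two endpoints and using convexity,
$$\lambda=\int\Big(g(x-z)\frac{f(r-t)+f(r+t)}2-c\Big)d\beta_k\ \ge\ f(r)\int\big(g(x-z)-g_0\big)\,d\beta_k .$$
Producers close to $m_k$ have $V_k(z,z)>v$, so they are experts of $k$. Hence $\lambda>0$, and again $L=\sum_ip_i$.

Lemma A.1a) gives $2\int_0^{p_i}h\ge w^*-C\epsilon$, so $|p_i-r|\le C\sqrt\epsilon$ for all $i$. There are $O(L)$ communities. Therefore $\operatorname{dist}(L,r\mathbb N)\le CL\sqrt\epsilon$, contrary to (iii). ∎

## F Proof of Proposition 5.3

*Existence.* Fix $n$ and allow communities of zero mass. The set of all $(\alpha,\beta)$ is weak-* compact, and $\Phi$ is continuous on it because $u$ is continuous. So $\Phi$ has a maximum, which is at least $2Lw^*>0$. After we delete communities without consumers or without producers, a maximizer is a stable structure. By Lemma C.2 it has at most $2L/r$ communities. The maximum is therefore the same for all $n\ge2L/r$.

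From now on $g=g_\epsilon$. For $p$ near $r$, put
$$R(p)=\int\big(G(p+t)+G(p-t)-w^*\big)_+\,dt .$$
Take disjoint arc audiences with half-lengths $p_k$ near $r$, at least one of them equal to $r$. Every producer can earn $w^*$ in that community. When producers respond optimally, the welfare is
$$2Lw^*+\sum_kR(p_k). \tag{6}$$

*Part a).* Let $\gamma=g_0|f'(r)|$. By (4) and Lemma C.4, an expert at $m_k+t$ earns $v+(\gamma+o(1))(q_k^2-t^2)$. A maximizer therefore has
$$\Phi=2Lv+\big(\tfrac43\gamma+o(1)\big)\sum_kq_k^3 .$$
Likewise $R(r)=(\frac43\gamma+o(1))q_\epsilon^3$. Compare with (6) for $\lfloor L/r\rfloor$ arcs of half-length $r$. Since $v\le w^*$ and $q_k\le(1+o(1))q_\epsilon$, we obtain
$$\sum_kq_k\ge(1-o(1))\,q_\epsilon L/r .$$
The experts are thus at least a fraction $(\kappa-o(1))\sqrt\epsilon$ of the producers. Any one community contains only a mass $O(\sqrt\epsilon)$ of them, and all producers earn $w^*+o(1)$. This proves a).

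*Part b).* Fix $\epsilon$, and suppose that maximizers have $\lambda=0$ along a sequence $L\to\infty$.

If there are several hubs, then $v=w^*$ and every hub has half-length $r$, as in Appendix E. If there is one hub $k$, then $\mu_k\ge L$, and Lemma B.1b) gives $p_k\to r$. In both cases $v\to w^*$, and by (5) all communities but at most one satisfy $G(p_i\pm q_i)=v/2$.

Since $G(r)>w^*/2$, the equation $G=w^*/2$ has two roots $p^\circ\pm q^\circ$ near $r$, with $q^\circ>0$. The half-lengths $p_i$ above tend uniformly to $p^\circ$. By (1),
$$\limsup_{L\to\infty}\Phi/L\le2w^*+R(p^\circ)/p^\circ .$$
We have $R(p^\circ)>0$ and
$$R'(p^\circ)=2\big(G(p^\circ+q^\circ)-G(p^\circ-q^\circ)\big)=0 .$$
So some $p$ slightly below $p^\circ$ has $R(p)/p>R(p^\circ)/p^\circ$. By (6), one arc of half-length $r$ together with $\lfloor(L-r)/p\rfloor$ arcs of half-length $p$ has greater welfare for large $L$. This is a contradiction.

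Hence $\lambda>0$, and the audiences cover the circle. By the proof of Lemma C.2, each $U_k$ is positive in the middle of its audience and decreases to $\lambda$ at the ends. This proves b).

*Part c).* Let $L=Nr$. The structure $\mathcal C(r,r)$ has welfare $2Lw^*+NR(r)$. For the tent, direct integration gives
$$R(p)=\tfrac43\,g_1a\big(\Delta^2-(r_1-p)^2\big)_+^{3/2},\qquad\Delta^2=r_1^2-\frac{r^2}{1+\epsilon}.$$
Both $r_1-r$ and $\Delta^2$ are positive and of order $\epsilon$. So $R$ is increasing and concave on a neighborhood of $r$.

We use Riesz's rearrangement inequality together with the bathtub principle [9, Theorems 3.7 and 1.14], in the following form. If $B\subset\mathbb R$ has measure $2q$, and $0\le\alpha\le1$ has integral $2p$, then
$$\int_B\int f(|z-y|)\,\alpha(y)\,dy\,dz\le\int_{-q}^q\int_{-p}^pf(|z-y|)\,dy\,dz .$$

Consider a structure close enough to $\mathcal C(r,r)$. Each $D_k/2$ is close to $r$, and the set $B=\{z:V_k(z,z)>w^*\}$ lies near $m_k$. We may therefore cut the circle opposite $m_k$ and apply the inequality. It bounds the $k$-th integral in (1) by $R(D_k/2)$. Since $\sum_kD_k/2\le Nr$, Jensen's inequality gives
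$$\Phi\le2Lw^*+\sum_kR(D_k/2)\le2Lw^*+NR(r).$$
So $\mathcal C(r,r)$ is a local maximum of welfare. ∎
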